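\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}_K}
\allowdisplaybreaks

\begin{document}

\title{The Minimax Convergence Rate of Blockchain-Empowered Federated Learning with Unequal Gradient Noise and Concept Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the best possible convergence rate of blockchain-based federated learning (BFL) with stochastic gradients, drifting nonconvex losses, and finitely many peer-to-peer (P2P) exchanges per round. The bound of Nguyen \emph{et al.} for this system has leading term $\sqrt{\beta S\G/K}$, where $\beta$ is the smoothness constant, $S$ is the variance of the aggregated gradient, $\G$ is the initial gap plus the total drift, and $K$ is the number of rounds. Later methods have the same leading term. We show that it is suboptimal when the nodes are unequally noisy. We let each node apply a second-order moving average with its own window, and we prove that the lags of these filters are almost orthogonal across time scales. This replaces $\sqrt{\beta S}$ by an explicit quantity $\Gamma$, which is equivalent to a Lorentz $L^{1,4/3}$ norm of the noise levels. It is never larger, and for $N$ equally weighted nodes it can be smaller by a factor $\sqrt N$. The method needs no bound on data dissimilarity, and one P2P exchange per round suffices. We then prove a lower bound for all randomized methods that matches our guarantee up to a universal constant, including the lower-order terms, for all values of the parameters.
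\end{abstract}

\section{Introduction}
Federated learning (FL) trains a machine learning (ML) model on data that are spread over an edge network. Nguyen \emph{et al.}~\cite{bfl} proposed a blockchain-based version (BFL) that has no central aggregator. Mobile devices (MDs) either train locally or offload their data to edge servers (ESs). The ESs combine the results by peer-to-peer (P2P) consensus, and a leader publishes the next model in a block. The datasets may change from round to round, and the nodes may differ in data size, data variability, and computing power.

The main theorem of~\cite{bfl} bounds the time average of the squared gradient norm. With the best step size, its leading term is of order $\sqrt{\beta S\G/K}$. This is the rate of stochastic gradient descent (SGD) with noise variance $S$, and it is optimal for a single gradient oracle~\cite{arjevani}. An edge network, however, has one oracle per node. A node with a small share of the data contributes a slowly changing term to the global gradient. If that node is also noisy, its gradients can be averaged for a long time without slowing the others down. We determine exactly how much can be gained in this way.

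\subsection{Related Works}
\subsubsection{Standard FL}
The aggregation rule of~\cite{bfl} follows FedNova~\cite{fednova}. Control variates~\cite{scaffold} and momentum~\cite{cheng} remove the need for bounded dissimilarity. For fixed losses and equal noise levels, they attain the rate $\sqrt{\beta S\G/K}+\beta\G/K$. Tyurin and Richt\'arik~\cite{malenia} treat workers with different data and speeds, and their leading term is again $\sqrt{\beta S\G/K}$ in our notation. Chen, Wei, and Luo~\cite{cwl} also optimize the mini-batch sizes, and they obtain a sample complexity governed by the arithmetic mean of the local standard deviations. Both works give matching lower bounds. Our results show that these optimality statements cannot extend to the class considered in~\cite{bfl}, in which every local loss is $\beta$-smooth.

\subsubsection{FL under Drift and with Several Time Scales}
Variation budgets for stochastic optimization were studied in~\cite{besbes}, and the drift measure of~\cite{bfl} comes from~\cite{psl}. The idea of giving nodes different time scales is not ours. LAG~\cite{lag} refreshes the gradients of smoother workers less often, and Dorn \emph{et al.}~\cite{dorn} study optimal client-specific windows under drift.

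We also borrow several tools. Our filter is Tukey's twicing~\cite{tukey} of a moving average, and we analyze it in the spirit of the Cotlar--Stein lemma~\cite{stein}. Delayed exact sums over a spanning tree appear in RelaySum~\cite{relay}. We use the descent inequality in the form given in~\cite{page}. The lower bounds use Assouad's method~\cite{tsybakov} and the van Trees inequality~\cite{gill}.

\subsection{Motivations and Key Contributions}
Three questions are left open by these works:
\begin{itemize}
\item In the bounds above, a few stragglers can dominate $S$ and hence the rate. It is not known how much of this cost is necessary.
\item The consensus error in~\cite{bfl} need not vanish when the number of P2P exchanges per round is fixed. The true cost of limited communication under drift is not known.
\item No lower bound accompanies the theorem of~\cite{bfl}, so it is not known how drift and unequal noise interact.
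\end{itemize}
Our contributions, which Table~\ref{tab:compare} places next to earlier results, are as follows:
\begin{enumerate}
\item We give a BFL scheme whose leading term is $\Gamma\sqrt{\G/K}$, where $\Gamma\le\sqrt{\beta S}$ is defined in~\eqref{eq:Gamma}. It uses the same number of mini-batches per round as~\cite{bfl}, and it needs no bound on dissimilarity or gradient divergence.
\item We show that a one-sided bound on the drift of the loss \emph{values} controls the variation of every local \emph{gradient} along the training path. We then show that the lags of second-order filters add up in squares across time scales.
\item We prove a matching lower bound. In the main construction, drift forces the model to travel through a landscape in which each tier of nodes hides information at its own length scale.
\item We derive consequences for stragglers and for mini-batch allocation. In particular, the arithmetic mean in~\cite{cwl} improves to a power mean of order $2/3$.
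\end{enumerate}

\begin{table}[h]
\centering
\caption{Comparison of convergence guarantees for nonconvex FL.}
\label{tab:compare}
\begin{tabular}{|l||c|c|c|c|}
\hline
\textbf{Features} & \cite{bfl} & \cite{scaffold,cheng} & \cite{malenia} & This paper\\ \hline
Drifting losses & \checkmark & & & \checkmark\\ \hline
Unequal noise or computing power & \checkmark & & \checkmark & \checkmark\\ \hline
No dissimilarity bound & & \checkmark & \checkmark & \checkmark\\ \hline
Vanishing error with one P2P exchange per round & & & & \checkmark\\ \hline
Coefficient of $\sqrt{\G/K}$ & $\sqrt{\beta S}$ & $\sqrt{\beta S}$ & $\sqrt{\beta S}$ & $\Gamma$\\ \hline
\end{tabular}
\end{table}

\subsection{Paper Organization}
Section~\ref{sec:model} describes the system and our scheme, and it states the upper bound. Section~\ref{sec:lower} states the lower bound. Section~\ref{sec:eval} compares the resulting rate with earlier ones, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

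\section{System Model}\label{sec:model}
\subsection{Overall System Architecture}
There are $M$ ESs, joined by a fixed connected graph of diameter $\mathsf{diam}$. A \emph{node} is an MD or ES that holds data and computes gradients. The nodes are indexed by $y=1,\dots,N$. Each node is attached to one ES, and each ES has at least one node. All participants are honest. Training starts from a given model $\w^{(0)}\in\mathbb{R}^d$, and round $k=0,\dots,K-1$ has three steps:
\begin{enumerate}
\item \emph{Local Processing:} Node $y$ evaluates at most $e_y$ mini-batch gradients and reports to its ES.
\item \emph{P2P Communication:} The ESs perform $\varphi\ge1$ exchanges with their neighbors.
\item \emph{Block Generation:} A leader ES forms $\w^{(k+1)}$ and broadcasts it.
\end{enumerate}
The learning method does not control the sequence of leaders. We write $h=\max\{1,\lceil\mathsf{diam}/\varphi\rceil\}$ for the number of rounds needed to cross the graph.

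\subsection{Federated Learning Model}
In round $k$, node $y$ has a local loss $F_y^{(k)}$ and holds a fraction $p_y^{(k)}$ of the data. Its weighted loss is $G_y^{(k)}=p_y^{(k)}F_y^{(k)}$, and the global loss is $F^{(k)}=\sum_yG_y^{(k)}$. The losses are fixed in advance but unknown. As in~\cite{bfl}, the performance measure is
\begin{equation}
\Err=\frac1K\sum_{k=0}^{K-1}\E\big\|\nabla F^{(k)}(\w^{(k)})\big\|^2 .
\end{equation}

Our scheme has a step size $\eta$, a starting round $k_0\ge 2h+4$, and a positive integer window $\tau_y$ for each node. In round $k$, node $y$ evaluates all $e_y$ of its stochastic gradients of $G_y^{(k)}$ at $\w^{(k)}$. Let $g_y(k)$ be their average. For $2^i\le k<2^{i+1}$ with $i\ge2$, the node uses the window $\tau=\tau_y(k)=\min\{\tau_y,2^{i-2}\}$ and uploads
\begin{equation}\label{eq:filter}
\tilde g_y(k)=\frac2\tau\sum_{a=0}^{\tau-1}g_y(k-a)-\frac1{\tau^2}\sum_{a=0}^{\tau-1}\sum_{a'=0}^{\tau-1}g_y(k-a-a').
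\end{equation}
This requires storing fewer than $2\tau_y$ past gradients.

The ESs add the uploads over a fixed breadth-first tree. Partial sums reach the root within $\mathsf{diam}$ exchanges, and the total returns within $\mathsf{diam}$ more. The same schedule is launched once per round, so a link carries at most one vector in each direction per exchange. Every ES thus knows $\sum_y\tilde g_y(k)$ before round $k+2h$. The leader of round $k$ sets
\begin{equation}\label{eq:update}
\w^{(k+1)}=\w^{(k)}-\eta\,\hat g(k),\qquad
\hat g(k)=\begin{cases}0,&k<k_0,\\ \sum_y\tilde g_y(k-2h),&k\ge k_0.\end{cases}
\end{equation}

\subsection{Convergence Analysis of ML Model Training}
\begin{assumption}[Smoothness]\label{as:smooth}
For all $y$ and $k$, the gradient of $G_y^{(k)}$ is $L_y$-Lipschitz, where $L_y>0$. We put $L=\sum_yL_y$.
\end{assumption}

\begin{assumption}[Gradient Noise]\label{as:noise}
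Suppose that node $y$ queries a point $\w$ in round $k$. Conditionally on everything that precedes it, the reply has mean $\nabla G_y^{(k)}(\w)$ and mean squared error at most $e_yv_y$, where $v_y\ge0$. Simultaneous queries are placed in a fixed order. We put $S=\sum_yv_y$ and assume $S>0$.
\end{assumption}

\begin{assumption}[Concept Drift]\label{as:drift}
There are real numbers $\Delta_y^{(k)}$ with $G_y^{(k)}(\w)-G_y^{(k-1)}(\w)\le\Delta_y^{(k)}$ for all $\w$. With $\Delta^{(k)}=\sum_y\Delta_y^{(k)}$, the number $\G>0$ satisfies
\begin{equation}
F^{(0)}(\w^{(0)})-\inf F^{(K-1)}+\sum_{k=1}^{K-1}\Delta^{(k)}\le\G .
\end{equation}
\end{assumption}

These conditions hold in the setting of~\cite{bfl}, whose Definition~3 is the drift condition above. There, each local loss is $\beta$-smooth. Node $y$ draws mini-batches of size $B_y$ from $D_y$ points with feature variance $\sigma_y^2$ and data variability $\Theta_y$. If these quantities do not depend on $k$, then \cite[Lemma~2]{bfl} lets us take
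\begin{equation}\label{eq:dictionary}
L_y=\beta p_y,\qquad L=\beta,\qquad v_y=2p_y^2\Big(1-\frac{B_y}{D_y}\Big)\frac{\Theta_y^2\sigma_y^2}{e_yB_y}.
\end{equation}
If they depend on $k$, we take maxima over $k$. Since~\eqref{eq:filter} is linear, nodes that share a window may first be merged into one. Merging all of them keeps $L=\beta$, however the data sizes and offloading decisions vary.

\begin{definition}[Effective Noise Level]
Number the nodes so that $v_1/L_1\ge\dots\ge v_N/L_N$, and let $\Lambda_y=L_1+\dots+L_y$. We define
\begin{equation}\label{eq:Gamma}
\Gamma=\Big(\sum_{y=1}^N(L_y\Lambda_y)^{1/3}\,v_y^{2/3}\Big)^{3/4}.
\end{equation}
\end{definition}
Up to a universal factor, $\Gamma$ is the Lorentz $L^{1,4/3}$ norm of $y\mapsto\sqrt{v_y/L_y}$ under the weights $L_y$. We first state a bound for arbitrary windows.

\begin{theorem}[Convergence with Node-Specific Windows]\label{th:upper}
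Let Assumptions~\ref{as:smooth}--\ref{as:drift} hold. For positive integers $\tau_1,\dots,\tau_N$, define
\begin{equation}\label{eq:Q}
Q=\Big(\sum_{y,y'}L_yL_{y'}\min\{\tau_y,\tau_{y'}\}^2\Big)^{1/2}.
\end{equation}
Take $\eta=1/(192(Q+2Lh))$ and $k_0=2h+4+\lceil S/(L\G)\rceil$. Then, for every sequence of leaders,
\begin{equation}\label{eq:main}
\Err\le\underbrace{\frac{384\,Q\G}{K}}_{(a)}+\underbrace{27\sum_y\frac{v_y}{\tau_y}}_{(b)}+\underbrace{\frac{219\,S}{K}\ln\Big(1+\frac{L\G K}{S}\Big)}_{(c)}+\underbrace{\frac{782\,Lh\G}{K}}_{(d)} .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

Term $(a)$ is the cost of stale gradients, and term $(b)$ is the noise that survives the filters. Term $(c)$ pays for the early rounds, in which the windows are not yet full. Term $(d)$ is the whole cost of limited P2P communication. The key feature is the minimum in~\eqref{eq:Q}: two nodes interact only through the \emph{shorter} of their windows. Adding the lags by the triangle inequality would lead to the larger quantity $\sum_yL_y\tau_y$. We now balance $(a)$ against $(b)$.

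\begin{corollary}[Convergence under Proper Choice of Windows]\label{co:tuned}
In Theorem~\ref{th:upper}, take
\begin{equation}
\tau_y=1+\Big\lfloor\frac14\sqrt{\frac K\G}\Big(\frac{\Gamma v_y}{L_y\Lambda_y}\Big)^{1/3}\Big\rfloor .
\end{equation}
Then
\begin{equation}\label{eq:tuned}
\Err\le244\,\Gamma\sqrt{\frac\G K}+\frac{219\,S}{K}\ln\Big(1+\frac{L\G K}{S}\Big)+\frac{1166\,Lh\G}{K}.
\end{equation}
Moreover,
\begin{equation}\label{eq:chain}
\Gamma\le\sum_y\sqrt{L_yv_y}\le\sqrt{LS}.
\end{equation}
\end{corollary}
\begin{proof}See Appendix~\ref{app:tuned}.\end{proof}

\section{Fundamental Limits of ML Model Training}\label{sec:lower}
A \emph{method} is any randomized procedure that respects the three steps of a round and learns about the losses only through the queries of Assumption~\ref{as:noise}. It knows all the parameters and may send messages of any size. It may also choose its query points adaptively, so local SGD steps are allowed. Define
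\begin{equation}\label{eq:R}
\mathcal R=\min\Big\{L\G,\ \ \Gamma\sqrt{\frac\G K}+\frac SK\ln\Big(1+\frac{L\G K}S\Big)+\frac{Lh\G}K\Big\}.
\end{equation}

\begin{theorem}[Minimax Rate]\label{th:lower}
There is a universal constant $c>0$ such that, for every network and all values of $K$, $\varphi$, $\G$, and $(L_y,v_y,e_y)_{y\le N}$,
\begin{equation}
c\,\mathcal R\le\inf_{\text{methods}}\ \sup\ \Err\le1200\,\mathcal R .
\end{equation}
The supremum is over leader sequences and over instances that satisfy Assumptions~\ref{as:smooth}--\ref{as:drift}. Instances of dimension at most $N+1$ suffice for the lower bound.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The leading term is not caused by the network, by large drift, or by large dissimilarity. It is also nearly optimal for losses that never change.

\begin{corollary}[Optimality of the Leading Term]\label{co:lower}
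Let $L_y=\beta p_y$ with fixed weights $p_y$, and fix all parameters other than $K$. There is a universal $c>0$ such that the following hold for all sufficiently large $K$, even if all information is shared instantly.
\begin{enumerate}
\item[(i)] Fix $\zeta_2>0$. Every method has worst-case error $\Err\ge c\,\Gamma\sqrt{\G/K}$ over instances that have $\Delta^{(k)}=\G/(2K)$ and satisfy the dissimilarity condition of \cite[Assumption~3]{bfl} with constants $(1,\zeta_2)$.
\item[(ii)] Suppose that $p_y=1/N$ and that all $e_y$ are equal. Every method has worst-case error $\Err\ge c\,(1+\ln N)^{-3/4}\,\Gamma\sqrt{\G/K}$ over instances whose losses do not depend on $k$.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:colower}.\end{proof}

These lower bounds concern Assumption~\ref{as:noise}, which retains only the mean and variance of a mini-batch gradient, as the analysis in~\cite{bfl} does. They do not cover methods that use more structure, such as smoothness of the individual sample losses~\cite{page} or the positions of the data points~\cite{jms}.

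\section{Performance Evaluation}\label{sec:eval}
All comparisons in this section are analytical and use~\eqref{eq:dictionary}.

\subsection{Comparison with the Original BFL Bound}
Let $\bar\eta\le1/(2\beta)$ be the step size of~\cite{bfl} multiplied by $\sum_yp_ye_y$. The bound of \cite[Theorem~1]{bfl} is
\begin{equation}\label{eq:old}
\frac{8\G}{\bar\eta K}+8\beta\bar\eta S+24M\lambda^{2\varphi}\Xi^2
\end{equation}
plus two nonnegative terms caused by the local steps. Here $\lambda$ is the contraction factor of the consensus matrix, and $\Xi$ bounds the gradient divergence between ESs. For every admissible $\bar\eta$, expression~\eqref{eq:old} is at least $16\max\{\sqrt{\beta S\G/K},\beta\G/K\}$.

If $\varphi\ge\mathsf{diam}$, then $h=1$. By~\eqref{eq:chain} and $\ln(1+x)\le\sqrt x$, we get $\mathcal R\le2\sqrt{\beta S\G/K}+\beta\G/K$. So our bound is never larger, up to a universal factor. If $\varphi<\mathsf{diam}$, then the $\varphi$-th power of the consensus matrix has a zero entry, which forces $\lambda^\varphi\ge1/M$. The last term of~\eqref{eq:old} is then at least $24\Xi^2/M$ for every $K$, whereas~\eqref{eq:tuned} tends to zero.

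\subsection{Impact of Stragglers}
For equal weights, $\Gamma=\sqrt{\beta/N}\,(\sum_yy^{1/3}v_y^{2/3})^{3/4}$. Table~\ref{tab:examples} evaluates three profiles. When $n$ stragglers carry all the noise, the leading term falls by a factor of order $\sqrt{N/n}$. The number of rounds needed for a small target error therefore falls by a factor of order $N/n$. The last row shows that both inequalities in~\eqref{eq:chain} can be loose by unbounded factors.

\begin{table}[h]
\centering
\caption{Order of the leading coefficient, in units of $\sqrt{\beta v}$.}
\label{tab:examples}
\begin{tabular}{|l||c|c|c|}
\hline
\textbf{Noise profile} & $\sqrt{\beta S}$ & $\sum_y\sqrt{L_yv_y}$ & $\Gamma$\\ \hline
$v_y=v$ for all $y$ & $\sqrt N$ & $\sqrt N$ & $\sqrt N$\\ \hline
$v_y=v$ for $y\le n$, and $0$ otherwise & $\sqrt n$ & $n/\sqrt N$ & $n/\sqrt N$\\ \hline
$v_y=v/y^2$ & $1$ & $(\ln N)/\sqrt N$ & $(\ln N)^{3/4}/\sqrt N$\\ \hline
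\end{tabular}
\end{table}

\subsection{Mini-batch Allocation}
Suppose that node $y$ has per-sample variance $\varsigma_y^2$ and uses $b_y$ samples per round, so that $v_y=p_y^2\varsigma_y^2/b_y$. Put $C=\sum_yp_y\varsigma_y^{2/3}$. Given $b\ge N$, take $b_y=1+\lfloor bp_y\varsigma_y^{2/3}/C\rfloor$. This uses at most $2b$ samples per round, and~\eqref{eq:chain} gives $\Gamma\le\sqrt{\beta/b}\,C^{3/2}$. As $\varepsilon\to0$, we thus reach $\Err\le\varepsilon$ with
\begin{equation}
\mathcal O\Big(\frac{\beta\G}{\varepsilon^2}\Big(\sum_yp_y\varsigma_y^{2/3}\Big)^3\Big)
\end{equation}
samples in total. The arithmetic-mean dependence of~\cite{cwl} corresponds to $(\sum_yp_y\varsigma_y)^2$ in place of $C^3$. That quantity is never smaller, and it is $N$ times larger when one of $N$ equally weighted nodes carries all the noise.

\section{Conclusion}\label{sec:conclusion}
This paper determined the minimax rate~\eqref{eq:R} of BFL with stochastic gradients and drifting losses. Second-order filters with node-specific windows attain it, and they improve the known leading term by a factor of up to $\sqrt N$ for equal weights. We made no attempt to optimize the constants, and the tuning uses $K$, $\G$, $L_y$, and $v_y$. For losses that never change, our bounds leave the gap $(1+\ln N)^{3/4}$ of Corollary~\ref{co:lower}.

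\begin{thebibliography}{99}
\bibitem{bfl} D.~C. Nguyen, S.~Hosseinalipour, D.~J. Love, P.~N. Pathirana, and C.~G. Brinton, ``Latency optimization for blockchain-empowered federated learning in multi-server edge computing,'' \emph{IEEE J. Sel. Areas Commun.}, 2022, arXiv:2203.09670.
\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, vol.~199, pp.~165--214, 2023.
\bibitem{fednova} J.~Wang, Q.~Liu, H.~Liang, G.~Joshi, and H.~V. Poor, ``Tackling the objective inconsistency problem in heterogeneous federated optimization,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{scaffold} S.~P. Karimireddy \emph{et al.}, ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' in \emph{Proc. ICML}, 2020.
\bibitem{cheng} Z.~Cheng, X.~Huang, P.~Wu, and K.~Yuan, ``Momentum benefits non-IID federated learning simply and provably,'' in \emph{Proc. ICLR}, 2024.
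\bibitem{malenia} A.~Tyurin and P.~Richt\'arik, ``Optimal time complexities of parallel stochastic optimization methods under a fixed computation model,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{cwl} H.~Chen, K.~Wei, and L.~Luo, ``Decentralized non-convex stochastic optimization with heterogeneous variance,'' arXiv:2602.11789, 2026.
\bibitem{besbes} O.~Besbes, Y.~Gur, and A.~Zeevi, ``Non-stationary stochastic optimization,'' \emph{Oper. Res.}, vol.~63, no.~5, pp.~1227--1244, 2015.
\bibitem{psl} S.~Hosseinalipour \emph{et al.}, ``Parallel successive learning for dynamic distributed model training over heterogeneous wireless networks,'' arXiv:2202.02947, 2022.
\bibitem{lag} T.~Chen, G.~B. Giannakis, T.~Sun, and W.~Yin, ``LAG: Lazily aggregated gradient for communication-efficient distributed learning,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{dorn} Y.~Dorn, D.~Vishovan, K.~Novoselov, I.~Kuruzov, D.~Dvinskikh, and A.~Gasnikov, ``Beyond aggregate drift: Optimal client-specific windows in federated learning,'' arXiv:2610.15543, 2026.
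\bibitem{tukey} J.~W. Tukey, \emph{Exploratory Data Analysis}. Addison-Wesley, 1977.
\bibitem{stein} E.~M. Stein, \emph{Harmonic Analysis}. Princeton Univ. Press, 1993.
\bibitem{relay} T.~Vogels \emph{et al.}, ``RelaySum for decentralized deep learning on heterogeneous data,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{page} Z.~Li, H.~Bao, X.~Zhang, and P.~Richt\'arik, ``PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization,'' in \emph{Proc. ICML}, 2021.
\bibitem{tsybakov} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{gill} R.~D. Gill and B.~Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol.~1, pp.~59--79, 1995.
\bibitem{jms} A.~Jadbabaie, A.~Makur, and D.~Shah, ``Gradient-based empirical risk minimization using local polynomial regression,'' arXiv:2011.02522, 2020.
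\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}
The proof uses two deterministic lemmas, which are proved in Appendix~\ref{app:lemmas}.

\subsection{Normalization and Notation}
We subtract the constant $\sum_{i=1}^k\Delta_y^{(i)}$ from $G_y^{(k)}$, which changes no gradient. Then every $G_y^{(k)}$ is pointwise nonincreasing in $k$, and $F^{(0)}(\w^{(0)})-\inf F^{(K-1)}\le\G$. Since $F^{(k)}$ is $L$-smooth, for every $k\le K-1$ we have
\begin{equation}\label{eq:hold}
\|\nabla F^{(k)}(\w^{(0)})\|^2\le2L\big(F^{(k)}(\w^{(0)})-\inf F^{(k)}\big)\le2L\G .
\end{equation}
Put $Z_y(k)=\nabla G_y^{(k)}(\w^{(k)})$, $Z=\sum_yZ_y$, and $\xi_y=g_y-Z_y$. For an interval of rounds $I=[n_1,n_2]$, define
\begin{equation}
W_I^2=\sum_{n_1<i\le n_2}\|\w^{(i)}-\w^{(i-1)}\|^2,\qquad
P_{y,I}=\sum_{n_1<i\le n_2}\big(G_y^{(i-1)}-G_y^{(i)}\big)(\w^{(i)}),\qquad P_I=\sum_yP_{y,I}.
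\end{equation}
All summands are nonnegative. We write $W$ and $P$ when $I=[0,K-1]$.

For a sequence $X$, let $\|X\|_2^2=\sum_k\|X(k)\|^2$ and $(A_\tau X)(k)=\tau^{-1}\sum_{a=0}^{\tau-1}X(k-a)$, and put $E_\tau=\mathrm{Id}-A_\tau$. The filter~\eqref{eq:filter} is $2A_\tau-A_\tau^2=\mathrm{Id}-E_\tau^2$. Hence, for $k\ge k_0$ and $n=k-2h$,
\begin{equation}\label{eq:split}
\hat g(k)-Z(k)=\underbrace{\sum_y\big((\mathrm{Id}-E_{\tau_y(n)}^2)\xi_y\big)(n)}_{\mathsf{noise}(n)}-\underbrace{\sum_y\big(E_{\tau_y(n)}^2Z_y\big)(n)}_{\mathsf{lag}(n)}+\big(Z(k-2h)-Z(k)\big).
\end{equation}

\subsection{Bounds on the Three Errors}
\emph{Lag.} Fix $I=[n_1,n_2]$. Let $X_y:\mathbb Z\to\mathbb R^d$ equal $Z_y$ on $I$, equal $Z_y(n_1)$ to the left of $I$, and equal $Z_y(n_2)$ to the right of $I$. Lemma~\ref{lem:path} bounds $\|X_y(k)-X_y(k-m)\|$ by two sums over $i\in(k-m,k]\cap(n_1,n_2]$. Each such $i$ occurs for exactly $m$ values of $k$. The triangle inequality for $\|\cdot\|_2$ therefore gives
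\begin{equation}\label{eq:modulus}
\|X_y-X_y(\cdot-m)\|_2\le3L_yW_I\,m+2\sqrt{L_yP_{y,I}\,m},\qquad m=0,1,2,\dots
\end{equation}

Now let $i\ge2$ with $2^i\le K-1$, and consider the rounds $n\in[2^i,2^{i+1})$ with $n\le K-1$. On these rounds the windows $\tau_y(n)$ are constant, and the filters read only rounds in $I_i=[2^{i-1},\min\{2^{i+1},K-1\}]$. Shortening windows does not increase~\eqref{eq:Q}. So by~\eqref{eq:modulus} and Lemma~\ref{lem:orth}, the sum of $\|\mathsf{lag}(n)\|^2$ over these rounds is at most $72Q^2W_{I_i}^2+64QP_{I_i}$. Every integer lies in at most two of the intervals $(2^{i-1},2^{i+1}]$. Hence
\begin{equation}\label{eq:lag}
\sum_{n=4}^{K-1}\|\mathsf{lag}(n)\|^2\le144\,Q^2W^2+128\,QP .
\end{equation}

\emph{Delay.} The argument for~\eqref{eq:modulus} also applies to the global losses $F^{(k)}$. With $m=2h$, it gives
\begin{equation}\label{eq:delay}
\sum_{k=k_0}^{K-1}\|Z(k-2h)-Z(k)\|^2\le18(2Lh)^2W^2+8(2Lh)P .
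\end{equation}

\emph{Noise.} By Assumption~\ref{as:noise}, the vectors $\xi_y(k)$ are pairwise orthogonal in $L^2$, and $\E\|\xi_y(k)\|^2\le v_y$. The coefficient sequence of $A_\tau$ has $\ell_1$ norm $1$ and $\ell_2$ norm $\tau^{-1/2}$. By Young's inequality, that of $2A_\tau-A_\tau^2$ has $\ell_2$ norm at most $3\tau^{-1/2}$. Since $\tau_y(n)\ge\min\{\tau_y,n/8\}$, we get
\[
\E\|\mathsf{noise}(n)\|^2\le9\sum_y\frac{v_y}{\tau_y}+\frac{72S}{n}.
\]
Put $n_0=k_0-2h$. Then $n_0-1\ge S/(L\G)$, and so
\begin{equation}\label{eq:noise}
\sum_{n=n_0}^{K-1}\E\|\mathsf{noise}(n)\|^2\le9K\sum_y\frac{v_y}{\tau_y}+72S\ln\Big(1+\frac{L\G K}S\Big).
\end{equation}

\subsection{Convergence Analysis}
We combine smoothness, the identity $2\langle a,a'\rangle=\|a\|^2+\|a'\|^2-\|a-a'\|^2$, and $\eta\le1/(2L)$ to get
\begin{equation}
F^{(k)}(\w^{(k+1)})\le F^{(k)}(\w^{(k)})-\frac\eta2\|Z(k)\|^2+\frac\eta2\|\hat g(k)-Z(k)\|^2-\frac1{4\eta}\|\w^{(k+1)}-\w^{(k)}\|^2 .
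\end{equation}
We sum over $k=0,\dots,K-1$. The differences $(F^{(k-1)}-F^{(k)})(\w^{(k)})$ add up to $P$, so
\begin{equation}\label{eq:descent}
\frac\eta2\sum_{k=0}^{K-1}\|Z(k)\|^2+\frac{W^2}{4\eta}+P\le\G+\frac\eta2\sum_{k=0}^{K-1}\|\hat g(k)-Z(k)\|^2 .
\end{equation}
Let $\bar Q=Q+2Lh$. We use~\eqref{eq:hold} for $k<k_0$, and we use~\eqref{eq:split}, \eqref{eq:lag}, and~\eqref{eq:delay} for $k\ge k_0$. This yields
\begin{equation}
\sum_{k=0}^{K-1}\|\hat g(k)-Z(k)\|^2\le2L\G\min\{K,k_0\}+3\sum_{n=n_0}^{K-1}\|\mathsf{noise}(n)\|^2+432\,\bar Q^2W^2+384\,\bar QP .
\end{equation}
For $\eta=1/(192\bar Q)$, we have $216\eta\bar Q^2\le1/(4\eta)$ and $192\eta\bar Q=1$. The left side of~\eqref{eq:descent} thus absorbs the terms in $W$ and $P$. On every sample path,
\begin{equation}\label{eq:pathwise}
\sum_{k=0}^{K-1}\|Z(k)\|^2\le384(Q+2Lh)\G+2L\G\min\{K,k_0\}+3\sum_{n=n_0}^{K-1}\|\mathsf{noise}(n)\|^2 .
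\end{equation}
Finally, $k_0\le7h+S/(L\G)$, and $2\min\{x,1\}\le3\ln(1+x)$ for $x\ge0$. Hence
\[
2L\G\min\{K,k_0\}\le14Lh\G+3S\ln(1+L\G K/S).
\]
Taking expectations in~\eqref{eq:pathwise}, inserting~\eqref{eq:noise}, and dividing by $K$ gives~\eqref{eq:main}.\hfill$\square$

\section{Proof of Corollary~\ref{co:tuned}}\label{app:tuned}
Let $t=\frac14\Gamma^{1/3}\sqrt{K/\G}$ and $t_y=t\,(v_y/(L_y\Lambda_y))^{1/3}$, so that $t_y\le\tau_y\le1+t_y$. Charging each pair to its larger index gives
\[
\sum_{y,y'}L_yL_{y'}\min\{t_y,t_{y'}\}^2\le2\sum_yL_y\Lambda_yt_y^2=2t^2\Gamma^{4/3}.
\]
By Minkowski's inequality, $Q\le L+\sqrt2\,t\,\Gamma^{2/3}$. We also have $\sum_yv_y/\tau_y\le\Gamma^{4/3}/t$. So terms $(a)$ and $(b)$ of~\eqref{eq:main} total at most $384L\G/K+(96\sqrt2+108)\Gamma\sqrt{\G/K}$. This proves~\eqref{eq:tuned}.

Next, put $r_y=\sqrt{v_y/L_y}$, so that
\begin{equation}\label{eq:Gammar}
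\Gamma^{4/3}=\sum_yL_yr_y\,(r_y\Lambda_y)^{1/3}.
\end{equation}
The $r_y$ are nonincreasing, so $r_y\Lambda_y\le\sum_{y'}L_{y'}r_{y'}$. Hence $\Gamma\le\sum_yL_yr_y=\sum_y\sqrt{L_yv_y}$. The second inequality in~\eqref{eq:chain} is the Cauchy--Schwarz inequality.\hfill$\square$

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
By~\eqref{eq:hold}, the method that never moves has $\Err\le2L\G$. Together with Corollary~\ref{co:tuned}, this proves the upper bound. For the lower bound we take $\w^{(0)}=0$ and use three families of instances, one for each term in~\eqref{eq:R}. In each case we bound the average of $\Err$ under a prior, which also bounds the supremum.

\subsection{The Communication Term}
Take two ESs at distance $\mathsf{diam}$, and let the first be the leader in every round. In dimension one, let $G_y^{(k)}(x)=L_yx^2/2$, and add $-\theta x$ to the loss of one node of the second ES. Here $\theta=\pm\sqrt{2L\G}$ with equal probability, and gradients are exact. Assumptions~\ref{as:smooth}--\ref{as:drift} hold with zero drift.

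The model $\w^{(k)}$ is formed after $k\varphi$ exchanges, so it is independent of $\theta$ for $k\le h-1$. For these $k$ we have $\E(L\w^{(k)}-\theta)^2\ge2L\G$. Therefore
\begin{equation}\label{eq:lb1}
\sup\Err\ge2L\G\min\{1,h/K\}.
\end{equation}

\subsection{The Start-up Term}
In dimension one, let $G_y^{(k)}(x)=L_yx^2/2-\theta v_yx/S$ with $|\theta|\le\theta_0=\sqrt{2L\G}$. Each reply of node $y$ carries independent Gaussian noise of variance $e_yv_y$. Wherever a query is made, its reply is equivalent to $\theta v_y/S$ plus this noise. The replies of $k$ rounds thus have Fisher information at most $k\sum_yv_y/S^2=k/S$.

Give $\theta$ the density $\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$ on $[-\theta_0,\theta_0]$. For this prior and data with Fisher information at most $J$, the van Trees inequality~\cite{gill} states that every estimator has mean squared error at least $1/(J+\pi^2/\theta_0^2)$. We apply it to the estimator $L\w^{(k)}$, whose error is $\nabla F^{(k)}(\w^{(k)})$. This gives
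\begin{equation}\label{eq:lb2}
\sup\Err\ge\frac1K\sum_{k=0}^{K-1}\frac1{k/S+5/(L\G)}\ge\frac SK\ln\Big(1+\frac{L\G K}{5S}\Big)\ge\frac S{5K}\ln\Big(1+\frac{L\G K}S\Big).
\end{equation}

\subsection{The Leading Term}\label{app:leading}
In this subsection, the method may share all information instantly.

\emph{Step 1: Tiers.} For $j\in\mathbb Z$, define
\[
\mathcal T_j=\{y:4^j\le v_y/L_y<4^{j+1}\},\qquad \ell_j=\sum_{y\in\mathcal T_j}L_y,\qquad a_j=2^j\ell_j,\qquad\Gamma_0=\|a\|_{4/3}.
\]
Let $\bar a_j=\sum_{n\ge0}2^{-n}a_{j+n}$, so that $\|\bar a\|_{4/3}\le2\Gamma_0$. For $y\in\mathcal T_j$, we have $r_y<2^{j+1}$ and $\Lambda_y\le2^{-j}\bar a_j$. By~\eqref{eq:Gammar} and H\"older's inequality,
\[
\Gamma^{4/3}\le2^{4/3}\sum_ja_j\bar a_j^{1/3}\le2^{4/3}\,\Gamma_0\,\|\bar a\|_{4/3}^{1/3}\le2^{5/3}\Gamma_0^{4/3}.
\]
Hence $\Gamma\le3\Gamma_0$. From now on, $j$ ranges over the nonempty tiers.

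\emph{Step 2: The instance.} Fix a $C^2$ function $\psi:\mathbb R\to[0,1]$ that has compact support in $(-\frac12,\frac12)$ and equals $1$ on $[-\frac14,\frac14]$. Fix a $C^2$ function $\chi$ with $\chi(x)=x$ on $[-1,1]$, with $0\le\chi'\le1$, and with $\chi'=0$ outside $[-2,2]$. Let $c_1\ge1$ bound $|\psi'|$ and the norms of the gradient and Hessian of $(z,x)\mapsto\psi(z)\chi(x)$. Put
\begin{equation}
c_0=\frac1{72\,c_1^{3/2}},\qquad \gamma^2=c_0\min\Big\{L\G,\ \Gamma_0\sqrt{\G/K}\Big\}.
\end{equation}
We will show that $\sup\Err\ge\gamma^2/500$. If $\gamma^2<L\G/K$, this follows from~\eqref{eq:lb1}. So assume $\gamma^2\ge L\G/K$, and define
\begin{equation}
\gamma_j=\gamma\Big(\frac{a_j}{\Gamma_0}\Big)^{2/3},\qquad \rho_j=\frac{32c_1\gamma_j}{\ell_j},\qquad u=\frac{\G}{4\gamma K}.
\end{equation}
Then $\sum_j\gamma_j^2=\gamma^2$ and $u\le\gamma/(4L)$.

The model is $\w=(z,x)$, where $z$ is a scalar and $x$ has one coordinate $x_j$ per tier. Let $H$ be the function with $H(0)=0$ whose derivative is $Lz/2$ clipped to $[-2\gamma,2\gamma]$. For independent uniform signs $\epsilon_{j,i}$, define
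\begin{equation}
U^{(k)}(\w)=H(z-uk)+\frac L4\|x\|^2,\qquad
V_j(\w)=\gamma_j\rho_j\sum_{i=0}^K\epsilon_{j,i}\,\psi\Big(\frac z{\rho_j}-i\Big)\chi\Big(\frac{x_j}{\rho_j}\Big).
\end{equation}
A node $y\in\mathcal T_j$ has the loss
\[
G_y^{(k)}=\frac{L_y}{L}U^{(k)}+\frac{L_y}{\ell_j}V_j .
\]
Its replies carry independent Gaussian noise of variance $e_yv_y/2$ in each of the coordinates $z$ and $x_j$. A node with $v_y=0$ has the loss $(L_y/L)U^{(k)}$ and no noise. Thus $F^{(k)}=U^{(k)}+\sum_jV_j$, and Assumption~\ref{as:noise} holds.

The summands of $V_j$ have disjoint supports, and $|\chi(x)|\le|x|$. Therefore
\begin{equation}\label{eq:V}
|V_j|\le\gamma_j|x_j|,\quad|\partial_{x_j}V_j|\le\gamma_j,\quad|\partial_zV_j|\le\frac{\ell_j|x_j|}{32},\quad\|\nabla V_j\|\le c_1\gamma_j,\quad\|\nabla^2V_j\|\le\frac{\ell_j}{32}.
\end{equation}
Since $U^{(k)}$ is $L/2$-smooth, Assumption~\ref{as:smooth} holds. Since $H$ is $2\gamma$-Lipschitz, we may take $\Delta_y^{(k)}=2\gamma uL_y/L$, which gives $\Delta^{(k)}=\G/(2K)$. Moreover, $F^{(0)}(0)=0$ and
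\[
F^{(k)}(\w)\ge\frac L4\|x\|^2-\gamma\|x\|\ge-\frac{\gamma^2}L\ge-\frac\G2 .
\]
So Assumption~\ref{as:drift} holds as well.

\emph{Step 3: A good model must follow the drift.} Suppose that $\|\nabla F^{(k)}(\w)\|<\gamma/2$. The $x$-part of the gradient and~\eqref{eq:V} give $\frac L2\|x\|\le\frac32\gamma$. Then $|\sum_j\partial_zV_j|\le L\|x\|/32<\gamma/2$, and so $|H'(z-uk)|<\gamma$. It follows that
\begin{equation}\label{eq:local}
|z-uk|<2\gamma/L .
\end{equation}

\emph{Step 4: Reduction to guessing signs.} Call tier $j$ \emph{wide} if $\rho_j\ge16\gamma/L$. Any other tier has $\gamma_j<\gamma\ell_j/(2L)$, so the $\gamma_j$ of those tiers sum to at most $\gamma/2$. Hence
\begin{equation}\label{eq:wide}
\sum_{j\text{ wide}}\gamma_j^2\ge\tfrac34\gamma^2 .
\end{equation}
For a wide tier, put $T_j=\rho_j/u\ge64$. Let $\mathcal C_j$ be the set of rounds $k\le K-1$ that lie in $[iT_j,iT_j+T_j/8]$ for some integer $i=i_j(k)\ge0$. A period $[iT_j,(i+1)T_j)$ contains at most $T_j+1$ integers, and at least $T_j/8-1$ of them lie in its first eighth. Those integers come first, and $(T_j/8-1)/(T_j+1)\ge7/65$. Hence $|\mathcal C_j|\ge K/10$.

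For $k\in\mathcal C_j$, let $\mathcal M_{j,k}$ be the event that $\epsilon_{j,i_j(k)}\,x_j^{(k)}\ge0$. We claim that
\begin{equation}\label{eq:mistake}
\|\nabla F^{(k)}(\w^{(k)})\|^2\ge\frac14\sum_{j\text{ wide}:\ k\in\mathcal C_j}\gamma_j^2\,\mathbf 1\{\mathcal M_{j,k}\}.
\end{equation}
This is clear if the left side is at least $\gamma^2/4$. Otherwise~\eqref{eq:local} holds at $\w^{(k)}$. For each $j$ in the sum, we then have $|z/\rho_j-i_j(k)|\le\frac14$, and therefore
\[
\partial_{x_j}F^{(k)}=\frac L2x_j+\gamma_j\,\epsilon_{j,i_j(k)}\,\chi'(x_j/\rho_j).
\]
On $\mathcal M_{j,k}$, these two terms do not have opposite signs. If $|x_j|\le\rho_j$, the second has modulus $\gamma_j$. If $|x_j|>\rho_j$, the first has modulus at least $8\gamma\ge\gamma_j$. This proves~\eqref{eq:mistake}.

\emph{Step 5: The signs cannot be learned.} Fix a wide tier $j$. Consider the Kullback--Leibler divergence between the law of the whole run under $\epsilon$ and its law after $\epsilon_{j,i}$ is flipped. Let $\kappa_i$ be the average of this divergence over $\epsilon$.

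The flip affects a reply only if the query comes from some $y\in\mathcal T_j$ and has $|z/\rho_j-i|<\frac12$. In that case it moves the mean by at most $2c_1\gamma_jL_y/\ell_j$, within the two noisy coordinates. Such a query contributes at most $4c_1^2\gamma_j^2L_y^2/(\ell_j^2e_yv_y)$ to the divergence. Each query concerns at most one $i$, and node $y$ makes at most $Ke_y$ queries. The chain rule and the bound $L_y/v_y\le4^{-j}$ give
\begin{equation}
\sum_i\kappa_i\le\frac{4c_1^2K\gamma_j^2}{\ell_j^2}\sum_{y\in\mathcal T_j}\frac{L_y^2}{v_y}\le\frac{4c_1^2K\gamma_j^2\ell_j}{a_j^2}.
\end{equation}
We have $T_j\ell_j=128c_1\gamma_j\gamma K/\G$ and $\gamma_j^3/a_j^2=\gamma^3/\Gamma_0^2$. Hence
\begin{equation}
\frac{T_j}8\sum_i\kappa_i\le64c_1^3K\,\frac{\gamma^4K}{\G\Gamma_0^2}\le64c_1^3c_0^2K=\frac K{81}.
\end{equation}
The events $\{x_j^{(k)}\ge0\}$ and $\{x_j^{(k)}\le0\}$ cover all outcomes. So the inequalities of Pinsker and Jensen give
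\[
\Pr(\mathcal M_{j,k})\ge\frac12-\frac12\sqrt{\frac{\kappa_{i_j(k)}}2}\ge\frac14-\frac{\kappa_{i_j(k)}}8 .
\]
Each $i$ equals $i_j(k)$ for at most $T_j$ rounds. Therefore
\[
\sum_{k\in\mathcal C_j}\Pr(\mathcal M_{j,k})\ge\frac K{40}-\frac K{81}\ge\frac K{80}.
\]
Combining this with~\eqref{eq:wide} and~\eqref{eq:mistake}, we obtain
\begin{equation}\label{eq:lb3}
\sup\Err\ge\frac{\gamma^2}{500}\ge\frac{c_0}{1500}\min\Big\{L\G,\ \Gamma\sqrt{\G/K}\Big\}.
\end{equation}
The largest of the bounds~\eqref{eq:lb1}, \eqref{eq:lb2}, and~\eqref{eq:lb3} is at least $c_0\mathcal R/4500$.\hfill$\square$

\section{Proof of Corollary~\ref{co:lower}}\label{app:colower}
(i) For large $K$, we have $\gamma^2=c_0\Gamma_0\sqrt{\G/K}\ge L\G/K$. So the instance of Appendix~\ref{app:leading} applies, and it has $\Delta^{(k)}=\G/(2K)$. Its local losses are $F_y^{(k)}=G_y^{(k)}/p_y$. By~\eqref{eq:V}, all their gradients lie within $c_1\gamma/\min_yp_y$ of $\nabla U^{(k)}$. For any convex weights $\alpha_y$, it follows that
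\[
\sum_y\alpha_y\|\nabla F_y^{(k)}\|^2\le\Big\|\sum_y\alpha_y\nabla F_y^{(k)}\Big\|^2+\frac{c_1^2\gamma^2}{\min_yp_y^2}.
\]
The last term is at most $\zeta_2$ for large $K$, which is the required dissimilarity condition.

(ii) We use the following result of~\cite{arjevani}, in which $c_2$ and $c_3$ are universal constants. Let $\varepsilon\le c_2\sqrt{L'\G}$. Suppose that a randomized algorithm returns $\hat\w$ with $\E\|\nabla\Phi(\hat\w)\|\le\varepsilon$ for every $L'$-smooth $\Phi$ with initial gap at most $\G$, in any dimension, and for every unbiased oracle of variance at most $\varsigma^2$. Then it needs at least $c_3L'\G\varsigma^2/\varepsilon^4$ queries.

Let $e$ be the common value of the $e_y$, and let $n$ maximize $n\sqrt{v_n}$. Take $L'=n\beta/N$ and $\varsigma^2=n^2ev_n$. Give nodes $1,\dots,n$ the weighted loss $\Phi/n$, and give the other nodes the zero loss. Assumptions~\ref{as:smooth}--\ref{as:drift} hold with zero drift. A method makes at most $neK$ queries about $\Phi$, and a uniformly chosen iterate has expected gradient norm at most $\sqrt{\Err}$. For large $K$, the worst-case value of $\Err$ is therefore at least a universal multiple of $n\sqrt{v_n\beta\G/(NK)}$. Finally,
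\[
\Gamma=\sqrt{\frac\beta N}\Big(\sum_y\frac{(y\sqrt{v_y})^{4/3}}y\Big)^{3/4}\le(1+\ln N)^{3/4}\,n\sqrt{\frac{\beta v_n}N},
\]
which proves the claim.\hfill$\square$

\section{Gradient Variation and Filter Lag Characterization}\label{app:lemmas}
\begin{lemma}[Gradient Variation along a Path]\label{lem:path}
Let $G^{(n)}\ge G^{(n+1)}\ge\dots\ge G^{(k)}$ be $L'$-smooth functions on $\mathbb R^d$, and let $\w^{(n)},\dots,\w^{(k)}$ be arbitrary points. Put $\delta_i=\|\w^{(i)}-\w^{(i-1)}\|$ and $q_i=(G^{(i-1)}-G^{(i)})(\w^{(i)})$. Then
\[
\|\nabla G^{(k)}(\w^{(k)})-\nabla G^{(n)}(\w^{(n)})\|\le3L'\sum_{n<i\le k}\delta_i+2\Big(L'\sum_{n<i\le k}q_i\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
The function $R_i=G^{(n)}-G^{(i)}$ is nonnegative and $2L'$-smooth, so $\|\nabla R_i\|^2\le4L'R_i$ everywhere. Smoothness then gives
\[
R_i(\w')\le\big(\sqrt{R_i(\w)}+\sqrt{L'}\,\|\w'-\w\|\big)^2\quad\text{for all }\w,\w'.
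\]
Let $s_i=\sqrt{R_i(\w^{(i)})}$. Then $s_n=0$, and
\[
s_i^2=R_{i-1}(\w^{(i)})+q_i\le(s_{i-1}+\sqrt{L'}\delta_i)^2+q_i .
\]
For nonnegative $a$, $q$, and $q'$, we have $(a+\sqrt q)^2+q'\le(a+\sqrt{q+q'})^2$. By induction,
\[
s_k\le\sqrt{L'}\sum_{n<i\le k}\delta_i+\Big(\sum_{n<i\le k}q_i\Big)^{1/2}.
\]
The difference in the statement equals $\nabla G^{(n)}(\w^{(k)})-\nabla G^{(n)}(\w^{(n)})-\nabla R_k(\w^{(k)})$. Its norm is at most $L'\sum_i\delta_i+2\sqrt{L'}s_k$, and the lemma follows.
\end{proof}

\begin{lemma}[Almost Orthogonality of the Lags]\label{lem:orth}
Let $X_1,\dots,X_N:\mathbb Z\to\mathbb R^d$ be sequences that change value only finitely often. Let $W,P_1,\dots,P_N\ge0$, and put $\omega_y(t)=3L_yWt+2\sqrt{L_yP_yt}$. Suppose that $\|X_y-X_y(\cdot-m)\|_2\le\omega_y(m)$ for all integers $m\ge0$. Then, for any positive integers $\tau_y$ and with $Q$ as in~\eqref{eq:Q},
\[
\Big\|\sum_yE_{\tau_y}^2X_y\Big\|_2^2\le72\,Q^2W^2+64\,Q\sum_yP_y .
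\]
\end{lemma}
\begin{proof}
Let $E_\tau^*$ be $E_\tau$ with the direction of time reversed. All these operators are finite convolutions, so they commute. On finitely supported sequences, $E_\tau^*$ is the adjoint of $E_\tau$, and both have norm at most $2$. The sequences $E_\tau X_y$ and $E_\tau^*X_y$ are averages of differences $X_y-X_y(\cdot\mp m)$ with $0\le m<\tau$. They are thus finitely supported, with norm at most $\omega_y(\tau)$.

Write $\tau_{yy'}=\min\{\tau_y,\tau_{y'}\}$. If $\tau_y\le\tau_{y'}$, we move one factor of the shorter filter to the other side:
\begin{equation}\label{eq:cross}
\big\langle E_{\tau_y}^2X_y,E_{\tau_{y'}}^2X_{y'}\big\rangle=\big\langle E_{\tau_y}X_y,E_{\tau_{y'}}^2E_{\tau_y}^*X_{y'}\big\rangle\le4\,\omega_y(\tau_{yy'})\,\omega_{y'}(\tau_{yy'}).
\end{equation}
By symmetry, the final bound holds for all pairs. Since $\omega_y(0)=0$ and $t\,\omega_y'(t)\le\omega_y(t)$, we have
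\[
\omega_y(\tau)\,\omega_{y'}(\tau)\le2\int_0^\tau\omega_y(t)\,\omega_{y'}(t)\,\frac{dt}t .
\]
Summing~\eqref{eq:cross} over all pairs gives
\begin{align*}
\Big\|\sum_yE_{\tau_y}^2X_y\Big\|_2^2
&\le8\int_0^\infty\Big(\sum_{y:\tau_y>t}\omega_y(t)\Big)^2\frac{dt}t\\
&\le144\,W^2\int_0^\infty t\Big(\sum_{y:\tau_y>t}L_y\Big)^2dt+64\int_0^\infty\Big(\sum_{y:\tau_y>t}\sqrt{L_yP_y}\Big)^2dt\\
&=72\,Q^2W^2+64\sum_{y,y'}\sqrt{L_yL_{y'}}\,\tau_{yy'}\sqrt{P_yP_{y'}} .
\end{align*}
By the Cauchy--Schwarz inequality over pairs, the last sum is at most $Q\sum_yP_y$.
\end{proof}

\end{document}
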